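# The Computational Cost of Structural Redundancy for Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much computation it takes to remove the redundancy from a reconstructive self-supervised representation when a linear head cannot do so. We work in the model of Du and Xiang, with an affine encoding function, $p+1$ classes and redundancy of rank $s$. We first give a necessary and sufficient condition for some head to recover the label posterior exactly. Under this condition, a number of labels polynomial in $p+s$ suffices. The time needed to evaluate the head is instead governed by
$$\Gamma(p,s)=\sum_{j\le p}\binom sj .$$
Up to polynomial factors in the input size, time $\Gamma^{O(1)}$ is sufficient. Under the randomized exponential time hypothesis, time $\Gamma^{\Omega(1)}$ is necessary, at every relative growth of $p$ and $s$. Even heads with a polynomial Lipschitz constant need time $2^{s^{1-\gamma}}$, for any fixed $\gamma>0$. If injective one-way functions exist, pretraining can preserve a linearly predictable label in this stable way while hiding it from every head of polynomial size.

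## 1. Introduction

Reconstructive self-supervised learning (SSL) trains a model to predict one part $X_2$ of the data from another part $X_1$. A second model, the *head*, then predicts a label $Y$ from the representation $\psi^*(X_1)=\mathsf E[X_2|X_1]$. The method is attractive because the head should need few labels and little computation.

For linear heads this is well understood. Lee et al. (2021) showed that conditional independence of $X_1$ and $X_2$ given $Y$, with a rank condition, makes a linear head optimal. Du and Xiang (2024) found the exact condition. They write $X_2=C(X_1)Y+N$ for a matrix-valued *encoding function* $C$, and show that a linear head succeeds when one fixed matrix inverts $C(x)$ for all $x$. The varying part of $C$ is the *redundancy*. If it has rank $s$, their excess risk bound with $n$ labels is of order $(p+s)/n$.

They leave the condition for nonlinear heads open. Such a condition would say only that the posterior is a function of the representation, and it raises a further question:

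> *When the redundancy can be removed at all, how much computation does it take to remove it?*

We answer this for the simplest nonconstant encoding functions, the affine ones. The answer involves the same two parameters as the linear theory, with a binomial sum in place of $p+s$. The paper makes four contributions.

1. Section 3 shows that a head exists if and only if the linear condition holds for every linearization of the model.
2. Section 4.1 shows that evaluating the head costs $\Gamma(p,s)^{\Theta(1)}$. This is $2^{\Theta(s)}$ when $p\ge s$, and $(es/p)^{\Theta(p)}$ when $p\le s$.
3. Section 4.2 shows that nearly exponential hardness persists for well-conditioned heads, and derives an average-case lower bound for classification.
4. Section 5 shows that the number of labels needed remains polynomial in $p+s$.

### 1.1 Related work

Guarantees for SSL mostly concern linear heads (Lee et al., 2021; Tosh et al., 2021; Du and Xiang, 2024). Dubois et al. (2022) relate the capacity of a nonlinear head to the dimension of an ideal representation. Xu et al. (2020) formalize the idea that information can be present and yet computationally unusable. For generative models, Pareek and Risteski (2022) show that smooth bi-Lipschitz bijections have small encoders, and use one-way functions to build hard generators that are far from injective. Our hard representations are bilinear, and they determine the posterior everywhere.

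Evaluating a head means solving a bilinear system. The role of binomial coefficients in upper bounds for such systems is known (Faugère et al., 2011), and our algorithm calls the solver of Safey El Din and Schost (2018). On the hardness side, Fickus et al. (2014) treat phase retrieval with almost injective measurements. Guruswami et al. (2026) treat rank problems with a rank-one promise, and Kudria and Luo (2026) treat decoding problems with uniqueness promises. Our main new step is a reduction that gives uniqueness for *every* real right-hand side and loses only a constant factor in the exponent, for all $p$ and $s$.

Several tools are borrowed. Lemma 1 uses the midpoint argument behind Wang's theorem on quadratic maps (see Bass et al., 1982). Our construction combines moment lifts (Lasserre, 2001) with low-degree extensions (Babai et al., 1991). It was suggested by a theorem of Vermeire (2001), by which the quadrics through a suitable variety define an embedding away from its secant lines.

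### 1.2 Notation

The norm $\|\cdot\|$ is Euclidean, and for a polynomial it is the norm of the coefficient vector. The open probability simplex is
$$\Delta=\{\eta\in\mathbb R^{p+1}:\eta_0,\dots,\eta_p>0,\ \mathbf 1^\top\eta=1\}.$$
We write $|I|$ for the bit length of an instance $I$. The *size* of a 3-CNF formula is its number of variables plus its number of clauses.

## 2. Problem Formulation: Nonlinear Matching

Let $X_1\in\mathbb R^{d_1}$ and $X_2\in\mathbb R^{d_2}$, and let $Y\in\{e_0,\dots,e_p\}$ be a one-hot label. We keep all $p+1$ coordinates of $Y$. The $j$th column of the encoding function $C(x)$ is $\mathsf E[X_2|X_1=x,Y=e_j]$. With the posterior $\eta(x)=\mathsf E[Y|X_1=x]$, the representation is
$$\psi^*(x)=C(x)\eta(x).$$
A *task* is a law of $(X_1,Y)$ whose posterior takes values in $\Delta$. Like Du and Xiang, we place the structural assumptions on $C$ and leave the task arbitrary.

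**Definition 1.** An encoding is *affine* if $C(x)=C_0+R(x)$ with $R(x)=\sum_{i=1}^{d_1}x_iC_i$. Its *redundancy rank* $s$ is the dimension of the span of all columns of $C_1,\dots,C_{d_1}$.

An encoding is affine when the regression of $X_2$ on $X_1$ is linear within each class, as in any Gaussian mixture. Definition 1 gives a factorization $R(x)=Bg(x)$ with $B\in\mathbb R^{d_2\times s}$, so the low-rank approximation error $\varepsilon_s$ of Du and Xiang is zero.

**Definition 2.** An encoding has a *nonlinear matching* if some function $f$, called a head, satisfies
$$f(C(x)\eta)=\eta\qquad\text{for all }x\in\mathbb R^{d_1},\ \eta\in\Delta .$$

The head is then unique on the *range* $\{C(x)\eta:x\in\mathbb R^{d_1},\eta\in\Delta\}$, and it has zero approximation error on every task. For linear $f$ the requirement reads $\beta C(x)=\mathbf I$. This is the exact matching condition of Du and Xiang, without their task-dependent orthogonal term.

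**Definition 3.** An instance of *decoding* consists of a rational affine encoding that has a nonlinear matching, a rational point $z$ of its range, and a number of bits written in unary. The goal is to output $f(z)$ to that accuracy.

## 3. Necessary and Sufficient Condition for Nonlinear Matching

The linearization of the representation at $(x,\eta)$ is the map $(y,\eta')\mapsto C(x)\eta'+R(y)\eta$. It has the form of the partially linear model of Du and Xiang, in which the label and the redundancy enter additively.

**Lemma 1.** *For an affine encoding, the following are equivalent.*

1. *There is a nonlinear matching.*
2. *For all $x,y\in\mathbb R^{d_1}$, $\eta\in\Delta$ and $u\in\mathbb R^{p+1}$ with $\mathbf 1^\top u=0$,*
$$C(x)u+R(y)\eta=0\quad\Longrightarrow\quad u=0. \tag{1}$$
3. *For every $(x,\eta)$ there is an affine map $\beta_{x,\eta}$ with $\beta_{x,\eta}\big(C(x)\eta'+R(y)\eta\big)=\eta'$ for all $y$ and all $\eta'\in\Delta$.*

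An affine head exists exactly when one map $\beta$ serves all points.

**Example 1.** Suppose that the regression slopes are the same in all classes, so that the columns of $R(x)$ are equal. Then (1) does not depend on $(x,\eta)$, and nonlinear heads gain nothing.

**Example 2.** Let $p=2$, $d_1=1$ and $C(x)\eta=(\eta_1,\ x,\ \eta_2+x\eta_1)$. The head is given by $\eta_1=z_1$ and $\eta_2=z_3-z_1z_2$. The range is open, so no affine head exists.

## 4. The Cost of Structural Redundancy

### 4.1 Matching Upper and Lower Bounds

Linear algebra reduces decoding to $s$ bilinear equations. Lemma 1 then allows us to make the desired solution a nonsingular one.

**Theorem 1.** *A randomized algorithm solves decoding, with probability at least $2/3$, in time $\Gamma(p,s)^{O(1)}|I|^{O(1)}$.*

Thus decoding takes polynomial time if the number of classes is bounded, or if the redundancy rank is logarithmic. Our main result is a converse for every pair $(p,s)$.

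**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $p\ge2$ and $s\ge16$. Deciding a 3-CNF formula of size at most $c_0\log_2\Gamma(p,s)$ with at most one satisfying assignment reduces, in deterministic time $s^{O(1)}$, to decoding with at most $p+1$ classes and redundancy rank at most $s$.*

The *randomized exponential time hypothesis* (rETH) states that, for some $\gamma_0>0$, no bounded-error algorithm decides 3-SAT on $t$ variables in time $O(2^{\gamma_0t})$.

**Corollary 1.** *Under rETH there is $c_1>0$ such that the following holds. Let $(p_t,s_t)$ be computable in time $t^{O(1)}$, with $p_t\to\infty$ and $2^t\le\Gamma(p_t,s_t)\le4^t$. No randomized algorithm solves, for every $t$, all decoding instances with $p\le p_t$ and $s\le s_t$ in time*
$$\Gamma(p_t,s_t)^{c_1}|I|^{O(1)}.$$

Since $\Gamma(p,s+1)\le2\Gamma(p,s)$, a suitable $s_t$ exists for any choice of $p_t$.

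The difficulty in Theorem 2 lies in Definition 2. A standard reduction controls the solutions of $C(x)\eta=z$ for one value of $z$. We must exclude collisions for all $z$, including those at which the auxiliary variables have no meaning. To do so, we store $\eta$ as a polynomial $v$, let $x$ store candidates for the powers of $v$, and output certain Wronskians. They vanish on a correct list of powers, so they reveal nothing there. A failure of (1) at any point, however, forces a line through two true solutions of the formula.

### 4.2 Stable Heads

Theorem 2 does not control the conditioning of the head. We now show that poor conditioning is not the source of the hardness.

**Definition 4.** An encoding is *$L$-stable* if, for all $\|x\|,\|x'\|\le1$ and $\eta,\eta'\in\Delta$,
$$\|C(x)\eta\|\le1\qquad\text{and}\qquad\|\eta-\eta'\|\le L\,\|C(x)\eta-C(x')\eta'\|.$$

**Theorem 3.** *Fix rational $\gamma,\delta\in(0,1/2)$. Let $S\subseteq\{\pm1\}^t$ be the nonempty solution set of $O(t)$ linear equations with bounded integer coefficients. Let $J$ be a set of coordinates such that $\sigma\mapsto\sigma_J$ is injective on $S$.*

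*From the equations and $J$ one can construct, in polynomial time, a $t^{O(1)}$-stable affine encoding that has a nonlinear matching, with*
$$p=O(t),\qquad s=O(t^{1+\gamma}).$$
*Each $\sigma\in S$ determines, in polynomial time, an input $x_\sigma$ with $\|x_\sigma\|\le1$ and a posterior $\eta_\sigma\in\Delta$ such that:*

1. *$C(x_\sigma)\eta_\sigma=\alpha\cdot(\mathbf 0,\sigma_J)$ for a known rational $\alpha>0$;*
2. *$\eta_\sigma$ is a fixed affine function of $x_\sigma$, and $\sigma$ can be read off from $O(\log t)$ bits of each coordinate of $\eta_\sigma$;*
3. *$\eta_\sigma$ gives probability at least $1-\delta$ to class $(1+\sigma_1)/2$.*

*The implied constants may depend on $\gamma$ and $\delta$.*

**Corollary 2.** *Fix $\gamma$ and $\delta$ as above.*

1. *Under rETH, decoding cannot be done in time $2^{s^{1-\gamma}}|I|^{O(1)}$, even for $p^{O(1)}$-stable encodings.*
2. *Suppose that there is an injective one-way function secure against polynomial-size circuits. Then there is a family of polynomial-size, polynomially stable affine encodings with a nonlinear matching, and of efficiently samplable tasks, with the following property. A linear classifier on $X_1$ has error at most $\delta$, while every polynomial-size circuit applied to $\psi^*(X_1)$ has error at least $1/2-\delta-o(1)$.*

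The second statement concerns the existence of a small head. It therefore covers finite-precision networks trained by any method on any number of labels.

**Remark 1.** A head that also receives $X_1$ avoids these bounds. Taking $y=0$ in (1) shows that $\eta$ is the unique solution of the linear system $C(X_1)\eta=\psi^*(X_1)$, $\mathbf 1^\top\eta=1$.

## 5. Finite Sample Analysis

Suppose now that the encoding is unknown, and that we observe $n\ge2$ independent copies of $(\psi^*(X_1),Y)$. The excess risk of an estimated head is
$$\mathcal R(\hat f)=\mathsf E_{X_1}\|\hat f(\psi^*(X_1))-\eta(X_1)\|^2 .$$

**Proposition 1.** *Given $p$ and $s$, there is an estimator such that, for every affine encoding of rank at most $s$ with a nonlinear matching and for every task,*
$$\mathsf E\,\mathcal R(\hat f)\lesssim(p+s)^{O(1)}\frac{\log n}{n}.$$

As in the linear theory, the bound does not involve $d_1$ or $d_2$. With many classes, redundancy therefore has a polynomial cost in labels and, under rETH, an exponential cost in time.

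## 6. Discussion

For nonlinear heads, low rank is chiefly a computational assumption. Two questions remain. First, our bounds match for general heads, but for polynomially stable heads they leave a gap between $2^{s^{1-\gamma}}$ and $2^{O(s)}$. Second, our hard tasks have discrete and carefully chosen inputs. We prove nothing about the cost of decoding when the task itself is a Gaussian mixture.

## Appendix A. Proof of Lemma 1

Expanding the products gives
$$C(x+y)(\eta+u)-C(x-y)(\eta-u)=2\big(C(x)u+R(y)\eta\big). \tag{2}$$
If two different posteriors give the same representation, then (1) fails at the midpoint of the two pairs. Conversely, if (1) fails, scale $(y,u)$ so that $\eta\pm u\in\Delta$. Then (2) gives two different posteriors with the same representation. Hence statements 1 and 2 are equivalent.

Statement 2 says that the linear map $(y,u)\mapsto u$ vanishes on the kernel of $(y,u)\mapsto C(x)u+R(y)\eta$. This holds exactly when the first map factors linearly through the second, which is statement 3. ∎

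## Appendix B. Proof of Theorem 1

We use the following case of Safey El Din and Schost (2018, Theorem 1).

> Consider $k+\rho$ integer polynomials in $(a,y)\in\mathbb C^k\times\mathbb C^\rho$, each of degree at most one in $a$ and at most one in $y$. A randomized algorithm runs in time polynomial in $\binom{k+\rho}{k}$ and the bit size of the system. With probability at least $1/2$, it returns a univariate rational parametrization of the solutions at which the Jacobian is invertible.

*Reduction to $s$ equations.* Let $\eta^*=f(z)$, and let $\mathcal B$ be the $s$-dimensional span of the columns of $C_1,\dots,C_{d_1}$. The point $\eta^*$ satisfies the linear conditions
$$\mathbf 1^\top\eta=1,\qquad C_0\eta-z\in\mathcal B.$$
Write their solutions as $\eta^0+Ua$, where $a\in\mathbb R^k$, $k\le p$ and $U$ is injective. Let $a^*$ correspond to $\eta^*$. If $k=0$ we are done. Otherwise, the vector
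$$Q(a,x)=C(x)(\eta^0+Ua)-z$$
always lies in $\mathcal B$. In a rational basis of $\mathcal B$ it consists of $s$ polynomials, each of degree at most one in $a$ and in $x$.

*Making the solution nonsingular.* Let $\rho$ be the rank of $x\mapsto R(x)\eta^*$. Choose a $d_1\times\rho$ matrix $V$ with independent entries uniform in $\{1,\dots,100s\}$. By the Schwartz–Zippel lemma, with probability at least $0.99$ the map $y\mapsto R(Vy)\eta^*$ has rank $\rho$. It is then injective and has the same image as $x\mapsto R(x)\eta^*$. Hence $Q(a^*,Vy^*)=0$ for some real $y^*$.

The derivative of $(a,y)\mapsto Q(a,Vy)$ at this solution is
$$(\dot a,\dot y)\mapsto C(Vy^*)U\dot a+R(V\dot y)\eta^* .$$
On its kernel, (1) gives $\dot a=0$, and then $\dot y=0$. So the derivative is injective, and in particular $k+\rho\le s$. Take $k+\rho$ random linear combinations of the $s$ equations, with coefficients drawn as above. With probability at least $0.99$, the point $(a^*,y^*)$ is a nonsingular solution of the resulting square system.

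*Solving.* The algorithm tries every $\rho\le s-k$. For $\rho=0$ the system is linear. Otherwise it clears denominators and calls the solver, whose cost is polynomial in $|I|$ and
$$\binom{k+\rho}{k}\le\binom sk\le\Gamma(p,s).$$
For each real point returned, it tests whether $Q(a,Vy)=0$ and $\eta^0+Ua\in\Delta$. These tests and the final approximation are computations at the real roots of a univariate polynomial, and they take polynomial time (Basu et al., 2006, Chapter 10).

By Definition 2, any point that passes yields $\eta^*$. A run succeeds with probability at least $0.49$, so two independent runs suffice. ∎

## Appendix C. The Wronskian Encoding

Theorems 2 and 3 use the same construction, with different choices of integers $b\ge2$, $m\ge1$ and $D\ge2$.

### C.1 Construction

Put $p=b^m$, and let $\omega_1,\dots,\omega_p$ be the nodes of the grid $\{1/b,2/b,\dots,1\}^m$. Let $\mathcal P_r$ be the space of real polynomials in $m$ variables with degree at most $r(b-1)$ in each variable. We identify $v\in\mathbb R^p$ with the unique $v\in\mathcal P_1$ that satisfies $v(\omega_i)=v_i$. Products below are products of polynomials, so $v^r\in\mathcal P_r$.

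A *constraint* is a rational polynomial of the form
$$\Phi(v)=a_0+\sum_{i=1}^p\sum_{r=1}^Da_{ir}v_i^r .$$
Fix a finite family of constraints, and call their common real zeros *solutions*. Let $\mathcal M$ be the affine space of tuples $M=(M_1,\dots,M_D)$, with $M_r\in\mathcal P_r$, such that
$$a_0+\sum_{i,r}a_{ir}M_r(\omega_i)=0\qquad\text{for every constraint}. \tag{3}$$
Each solution $\sigma$ has a *lift* $M(\sigma)=(\sigma,\sigma^2,\dots,\sigma^D)\in\mathcal M$.

Define the bilinear map
$$W_r(v,E)=v\nabla E-rE\nabla v .$$
It satisfies
$$W_r(v,v^r)=0,\qquad \nabla(E/v^r)=W_r(v,E)/v^{r+1}. \tag{4}$$
With $M_0=1$ and a set $J$ of coordinates, put
$$F(M,v)=\Big(\big(M_r-vM_{r-1}\big)_{r=1}^D,\ \big(W_r(v,M_r)\big)_{r=1}^D,\ v_J\Big),$$
where polynomials are listed by their coefficients. For every solution $\sigma$,
$$F(M(\sigma),\sigma)=(\mathbf 0,\sigma_J). \tag{5}$$

Choose an affine surjection $x\mapsto M_x$ onto $\mathcal M$. Choose also an affine bijection $\eta\mapsto v_\eta$ from the hyperplane $\mathbf 1^\top\eta=1$ to $\mathbb R^p$, under which all solutions come from $\Delta$. Let the $j$th column of $C(x)$ be $F(M_x,v_{e_j})$. Since $F$ is affine in each argument, this is an affine encoding, and
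$$C(x)\eta=F(M_x,v_\eta).$$
The last block of $F$ does not depend on $x$, so
$$s\le\sum_{r=1}^D\big(\dim\mathcal P_r+m\dim\mathcal P_{r+1}\big). \tag{6}$$

### C.2 The Kernel of the Derivative

The vector on the left of (1) is the derivative of $F$ at a point $(M,v)$ in a direction $(\dot M,u)$. Here $M\in\mathcal M$, and $\dot M$ satisfies (3) without its constant terms. With $\dot M_0=0$, this derivative vanishes exactly when $u_J=0$ and, for $1\le r\le D$,
$$\dot M_r=v\dot M_{r-1}+uM_{r-1}, \tag{7}$$
$$W_r(v,\dot M_r)+W_r(u,M_r)=0. \tag{8}$$
To establish a nonlinear matching, we must show that these equations force $u=0$.

**Lemma 2.** *Suppose that $u\ne0$ and that (7) and (8) hold. Put $w=v+\tau u$, where $\tau$ is a new variable. There is a linear functional $\nu$ on the polynomials in $\tau$ of degree at most $D+1$ such that $\nu[1]=0$, $\nu[\tau]=1$, and*
$$\nu[\Phi(w)]=\nu[\tau\Phi(w)]=0\qquad\text{for every constraint }\Phi. \tag{9}$$

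*Proof.* We apply $\nu$ coefficientwise to polynomials that also involve the grid variables. We construct $\nu$ so that
$$\dot M_r=\nu[w^r],\qquad M_r=\nu[\tau w^r]\qquad(0\le r\le D). \tag{10}$$
For $r=0$ this says that $\nu[1]=0$ and $\nu[\tau]=1$.

Suppose that $\nu$ is defined up to degree $r$ and that (10) holds up to $r-1$. By (7),
$$\dot M_r=\nu[(v+\tau u)w^{r-1}]=\nu[w^r].$$
Set $\nu[\tau^{r+1}]=0$ provisionally, and put $E=M_r-\nu[\tau w^r]$. Apply $\nu$ to the identity
$$0=W_r(w,w^r)=W_r(v,w^r)+W_r(u,\tau w^r)$$
and subtract the result from (8). This gives $W_r(u,E)=0$. By (4), the quotient $E/u^r$ is constant on a ball where $u$ has no zero. Hence $E=cu^r$ as polynomials, for some real $c$. Resetting $\nu[\tau^{r+1}]=c$ adds $cu^r$ to $\nu[\tau w^r]$ and changes none of the earlier identities. This proves (10).

Substituting (10) into (3) gives $\nu[\tau\Phi(w)]=0$. Substituting it into the homogeneous form of (3) gives $\nu[\Phi(w)]=0$. ∎

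## Appendix D. Proofs of Theorem 2 and Corollary 1

### D.1 Proof of Theorem 2

*The constraints.* Replace each clause by the equation
$$\text{sum of its literals}=1+y+2y',$$
where $y,y'$ are new $0/1$ unknowns. A formula of size $t$ becomes a linear system in at most $2t$ bits, with the same number of solutions.

Suppose that $k\ell\ge2t$, and pad the system to $k\ell$ bits with unknowns constrained to be zero. Put $q=2^\ell$, and group the bits into numbers $v_1,\dots,v_k\in\{0,\dots,q-1\}$. By interpolation, each bit of $v_i$ is a rational polynomial in $v_i$ of degree less than $q$.

Apply Appendix C with $m=1$, $b=2k$, $D=q$, $J=\emptyset$ and the following constraints:

- $P(v_i)=\prod_{a=0}^{q-1}(v_i-a)$, for $i\le k$;
- $\Phi_{ij}(v)=v_{k+i}^{\,j}-v_i^{2j}$, for $i\le k$ and $1\le j\le q/2$;
- the linear equations, with each bit replaced by its polynomial.

The solutions correspond bijectively to the satisfying assignments, so there is at most one. The identification $\eta_j=(1+v_j)/(4kq^2)$ for $1\le j\le2k$ places it in $\Delta$. The encoding has $2k+1$ classes, and by (6) its rank is at most
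$$2k\sum_{r=1}^q(2r+1)\le4kq^2 .$$
It can be written down in time polynomial in $k$ and $q$. If $\mathcal M$ is empty, the formula is unsatisfiable and we stop.

*There is a nonlinear matching.* Suppose that (7) and (8) hold with $u\neq0$, and take $\nu$ from Lemma 2. If $u_i=0$ for some $i\le k$, then $\Phi_{i1}(w)$ is affine in $\tau$ with slope $u_{k+i}$, and (9) gives $u_{k+i}=0$. Hence $u_i\ne0$ for some $i\le k$. Fix such an $i$, and put $\phi(\tau)=\Phi_{i1}(w)$, which has degree exactly two.

The polynomial $\Phi_{ij}(w)$ has degree exactly $2j$ and is divisible by $\phi$. As $j$ varies, the polynomials $\Phi_{ij}(w)$ and $\tau\Phi_{ij}(w)$ have degrees $2,3,\dots,D+1$. They therefore span all multiples of $\phi$ of degree at most $D+1$. By (9), $\nu$ vanishes on these multiples.

Let $\Phi$ be any constraint, and let $\beta_0+\beta_1\tau$ be the remainder of $\Phi(w)$ modulo $\phi$. Then
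$$0=\nu[\Phi(w)]=\beta_1,\qquad 0=\nu[\tau\Phi(w)]=\beta_0+\beta_1\nu[\tau^2].$$
So $\phi$ divides $\Phi(w)$ for every constraint.

In particular, $\phi$ divides $P(v_i+\tau u_i)$, whose roots are real and simple. Thus $\phi$ has two distinct real roots $\tau_\pm$. The points $v+\tau_\pm u$ are then two distinct solutions, which is a contradiction. Lemma 1 now gives a nonlinear matching.

*The reduction.* If the formula is satisfiable, then by (5) the point $z=0$ lies in the range, and $f(0)$ encodes the satisfying assignment. Run the decoder on $z=0$ with $O(\log(kq))$ bits of accuracy, stopping it at its time limit. Round the output, and accept only if it gives a satisfying assignment. An unsatisfiable formula is never accepted.

*The parameters.* Given $p\ge2$ and $s\ge16$, take
$$k=\min\{\lfloor p/2\rfloor,\lfloor s/16\rfloor\},\qquad \ell=\lfloor\log_4(s/(4k))\rfloor\ge1 .$$
Then $2k\le p$ and $4kq^2\le s$. With $\kappa=\min(p,s)$, we have $\kappa/32\le k\le\kappa$. Since $s/k\ge16$, we also have $\ell\gtrsim\log(es/k)\ge\log(es/\kappa)$. Finally, $\Gamma(p,s)\le(es/\kappa)^\kappa$. Hence $k\ell\ge2c_0\log_2\Gamma(p,s)$ for an absolute constant $c_0>0$. ∎

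### D.2 Proof of Corollary 1

Calabro et al. (2008) show that if 3-CNF formulas with at most one solution can be decided in randomized time $O(2^{\gamma t})$ for every $\gamma>0$, where $t$ counts variables, then so can all 3-CNF formulas. The sparsification lemma (Impagliazzo et al., 2001) writes a formula as a disjunction of at most $2^{\gamma t}$ formulas on the same variables, each with $O_\gamma(t)$ clauses, in time $2^{\gamma t}t^{O(1)}$. Each of these has at most one solution if the original does.

So rETH provides $\gamma_1>0$ such that formulas of size $t$ with at most one solution cannot be decided in time $O(2^{\gamma_1t})$.

For each fixed $j$ and all large $t$, we have $(s_t/j)^j\le\Gamma(p_t,s_t)\le4^t$. Hence $s_t=2^{o(t)}$. By Theorem 2, the algorithm in the corollary would decide such formulas of size $c_0t$ in time $4^{c_1t}2^{o(t)}$. This is impossible if $2c_1<c_0\gamma_1$. ∎

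## Appendix E. Proof of Theorem 3

Fix an integer $b>3^{1/\gamma}$, and let $m\ge1$ be minimal with $p=b^m\ge t$. Pad the system to $p$ unknowns, constraining the new ones to equal $1$. Apply Appendix C with $D=2$ and the given set $J$. The constraints are the linear equations and the polynomials $v_i^2-1$. By (6),
$$s\le4m(3b)^m=O(t^{1+\gamma}).$$

In this appendix, *bounded* means at most $p^{O(1)}$. The spaces $\mathcal P_1,\mathcal P_2,\mathcal P_3$ have bounded dimension. Their elements have total degree at most $\Lambda=3bm=O(\log p)$, so $c^\Lambda$ is bounded for every constant $c$. Multiplication, differentiation and evaluation at nodes have bounded norm. So does interpolation, since it is the $m$th tensor power of a fixed linear map.

### E.1 Technical Lemma

We need a quantitative form of the fact that $W_r(u,E)=0$ implies $E=cu^r$.

**Lemma 3.** *Let $r\in\{1,2\}$ and $E\in\mathcal P_r$. Let $u\in\mathcal P_1$ satisfy $\max_i|u_i|=1$, with the maximum attained at the node $\omega$. Then, for $c=E(\omega)/u(\omega)^r$,*
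$$\|E-cu^r\|\le p^{O(1)}\|W_r(u,E)\|.$$

*Proof.* Put $H=E-cu^r$ and $T=W_r(u,E)=W_r(u,H)$. Note that $H(\omega)=0$. Fix $z$ in the closed unit polydisc of $\mathbb C^m$, and restrict all polynomials to the complex line $\zeta\mapsto\omega+\zeta(z-\omega)$. For $|\zeta|\le1$ this line stays in the polydisc of radius $3$. There $|u|$ is bounded, and each component of $T$ is at most $p^{O(1)}\|T\|$ in modulus.

On the line we have $|u|=\prod_j|1-\zeta/a_j|$, with at most $\Lambda$ roots $a_j$, all nonzero. For real $\varrho$ and $\theta$,
$$|1-\varrho e^{\mathrm i\theta}/a_j|\ge|\sin(\theta-\arg a_j)|.$$
The mean of $\log|\sin\theta|$ over the circle is $-\log2$. Hence there is an angle $\theta$ such that $|u|\ge2^{-\Lambda}$ at every point $\zeta=\varrho e^{\mathrm i\theta}$ with $\varrho$ real.

By (4), the derivative of $H/u^r$ in $\zeta$ is $T\cdot(z-\omega)/u^{r+1}$. Integrate it from $0$ along the chosen direction and multiply by $u^r$. This gives
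$$|H|\le p^{O(1)}\|T\|\qquad\text{at }\zeta=\varrho e^{\mathrm i\theta},\quad -1\le\varrho\le1.$$
By Bernstein's inequality, the maximum of a polynomial of degree at most $\Lambda$ on the unit disc is at most $(1+\sqrt2)^\Lambda$ times its maximum on $[-1,1]$. Apply this in the variable $\varrho$, at $\varrho=e^{-\mathrm i\theta}$. We obtain $|H(z)|\le p^{O(1)}\|T\|$. Since $z$ was arbitrary, Parseval's identity on the torus gives the same bound for $\|H\|$. ∎

### E.2 Proof of Theorem 3

*Parametrization.* Let $K=p^{O(1)}$ be an integer with $\|(\sigma,\sigma^2)\|\le K$ for all sign vectors $\sigma$. Let $M^0$ be the point of least norm in $\mathcal M$, and let $\Pi$ be the orthogonal projection onto the direction space of $\mathcal M$. Both are rational and computable in polynomial time. Since $S$ is nonempty, $\|M^0\|\le K$. Put
$$M_x=M^0+K\Pi x,\qquad x_\sigma=M(\sigma)/K .$$
Then $\|x_\sigma\|\le1$ and $M_{x_\sigma}=M(\sigma)$. Identify $v$ with $\eta$ by
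$$\eta_1=\frac\delta4+\frac{1-\delta}2(1+v_1),\qquad \eta_j=\frac{\delta(2+v_j)}{6p}\quad(2\le j\le p),\qquad \eta_0=1-\sum_{j\ge1}\eta_j .$$
For a sign vector, the classes $j\ge2$ have total probability at most $\delta/2$. Hence $\eta_\sigma\in\Delta$, and property 3 holds. Property 2 holds because $\sigma$ is a linear function of $x_\sigma$ and the identification has a bounded inverse.

For $\|x\|\le1$ and $\eta\in\Delta$, the quantities $M_x$, $v_\eta$ and $F(M_x,v_\eta)$ are bounded. Multiplying the encoding by a rational $\alpha=p^{-O(1)}$ therefore ensures $\|C(x)\eta\|\le1$. Property 1 follows from (5).

*Stability.* By the midpoint identity (2), it suffices to prove the following. Let $M\in\mathcal M$ and $v$ be bounded, and let $(\dot M,u)$ be a direction with $\max_i|u_i|=1$. Then the norm $\epsilon$ of the derivative of $F$ in this direction is at least $p^{-O(1)}$.

Write $\approx$ for equality up to an error of norm $p^{O(1)}\epsilon$. Then $u_J\approx0$, and (7) and (8) hold with $\approx$. We run the induction in Lemma 2 for $r=1,2$. At step $r$, the same two computations give
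$$\dot M_r\approx\nu[w^r],\qquad W_r(u,E)\approx0,$$
where $E=M_r-\nu[\tau w^r]$ is bounded. Lemma 3 gives $E\approx cu^r$ with $c$ real and bounded, and we set $\nu[\tau^{r+1}]=c$.

After the two steps, $\nu$ is a bounded functional on cubics with $\nu[1]=0$ and $\nu[\tau]=1$, and (10) holds with $\approx$. Therefore
$$\nu[\Phi(w)]\approx0,\qquad\nu[\tau\Phi(w)]\approx0\qquad\text{for every constraint }\Phi. \tag{11}$$

Choose $i$ with $|u_i|=1$, and put $\phi(\tau)=(v_i+\tau u_i)^2-1$. This is a monic quadratic with bounded real roots $\tau_\pm$, and $\tau_+-\tau_-=2$. For any constraint, write
$$\Phi(w)=a\phi+\beta_0+\beta_1\tau,$$
where $a$ is a bounded scalar. Applying (11) to both $\Phi(w)$ and $\phi$ gives $\beta_1\approx0$ and $\beta_0+\beta_1\nu[\tau^2]\approx0$. Hence $\Phi(v+\tau_\pm u)\approx0$.

The constraints $v_j^2-1$ now show that $v+\tau_\pm u\approx\sigma^\pm$, where $\sigma^\pm$ are the nearest sign vectors. These two vectors differ in coordinate $i$. They satisfy the linear equations up to $p^{O(1)}\epsilon$, and
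$$\sigma_J^+-\sigma_J^-\approx2u_J\approx0 .$$
The residuals of the equations and the entries of $\sigma^+_J-\sigma^-_J$ are integers. If $\epsilon$ were below a suitable inverse polynomial in $p$, they would all be zero. Then $\sigma^+$ and $\sigma^-$ would be distinct elements of $S$ that agree on $J$, contrary to the hypothesis. This proves stability.

*Matching.* When $\epsilon=0$, the argument is exact and needs no bound on $M$ or $v$. So (1) holds for all $x\in\mathbb R^{d_1}$, and Lemma 1 gives a nonlinear matching. ∎

## Appendix F. Proof of Corollary 2

*Part 1.* Take a formula of size $t$ with at most one solution. Convert it to linear equations as in Appendix D, and rewrite the bits as signs. Apply Theorem 3 with $J=\emptyset$. Decoding $z=0$ and checking the result decides the formula. Since $s^{1-\gamma}=O(t^{1-\gamma^2})$, the total time would be $2^{o(t)}$. This contradicts the consequence of rETH stated in Appendix D.2.

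*Part 2.* Let $g$ be an injective one-way function. For a bit $\xi$ and bit strings $a,r$ of equal length, put
$$G(\xi,a,r)=\big(g(a),\ r,\ \xi\oplus\langle a,r\rangle\big),$$
where the inner product is taken modulo two. The map $G$ is injective. By Goldreich and Levin (1989), for uniform inputs no polynomial-size circuit predicts $\xi$ from $G(\xi,a,r)$ with probability above $1/2+o(1)$.

Write $G$ as a circuit of NAND gates. A gate with inputs $y_1,y_2$ and output $y_3$ is described by
$$y_1+y_2+2y_3=2+y_4,$$
where the new bit $y_4$ is uniquely determined. Rewrite all bits as signs, with $\sigma_1=2\xi-1$, and let $J$ be the set of output wires. The solutions correspond bijectively to the inputs of $G$, and $\sigma_J$ determines $\sigma$. So Theorem 3 applies.

Draw $(\xi,a,r)$ uniformly, and let $\sigma$ be the corresponding solution. Set $X_1=x_\sigma$, draw $Y$ from $\eta_\sigma$, and put $X_2=C(X_1)Y$. The label is class $\xi$ with probability at least $1-\delta$. Since $\sigma_1$ is a linear function of $X_1$, a linear classifier has error at most $\delta$.

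On the other hand, $\psi^*(X_1)=\alpha\cdot(\mathbf 0,\sigma_J)$ is a fixed recoding of $G(\xi,a,r)$. A polynomial-size circuit applied to it outputs $\xi$ with probability at most $1/2+o(1)$. It therefore outputs the label with probability at most $1/2+\delta+o(1)$. ∎

## Appendix G. Proof of Proposition 1

Let $\mathcal H$ be the set of heads of all affine encodings with $p+1$ classes, rank at most $s$ and a nonlinear matching. Extend each head by zero outside its range. For each class $j$, fit $Y_j$ by least squares, to within $1/n$ of the infimum, over
$$\mathcal H_j=\{f_j:f\in\mathcal H\}.$$
This class takes values in $[0,1]$ and contains the true regression function.

The data lie in a fixed subspace $\mathcal V$ of dimension at most $d=p+s+1$, so only the restriction of $\mathcal H_j$ to $\mathcal V$ matters. Fix a linear injection $\iota:\mathcal V\to\mathbb R^{2d}$. The columns of a candidate encoding $C'$ lie in another subspace $\mathcal V'$ of dimension at most $d$, and $\iota$ extends injectively to $\mathcal V+\mathcal V'$. The matrices $C'_i$ with $i\ge1$ span a space of dimension at most $s(p+1)$. In describing the restricted class, we may therefore take $d_2=2d$ and $d_1=s(p+1)$.

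For $z\in\mathcal V$ and $\theta\ge0$, the inequality $f'_j(z)>\theta$ then reads
$$\exists\,x,\eta:\qquad \eta\in\Delta,\quad \eta_j>\theta,\quad C'(x)\eta=\iota z .$$
Counting the entries of $C'$ as variables, this formula has $(p+s)^{O(1)}$ variables and polynomials, all of degree at most three. Eliminating the single block of quantifiers gives a formula with at most $\exp((p+s)^{O(1)})$ polynomial conditions, whose degrees obey the same bound (Basu et al., 2006, Chapter 14).

A class defined by $k$ real parameters and $A$ polynomial conditions of degree at most $D$ has VC dimension $O(k\log(2AD))$ (Goldberg and Jerrum, 1995). So the subgraphs of the restricted class have VC dimension $(p+s)^{O(1)}$.

Finally, consider least squares with bounded responses over a bounded class that contains the regression function. If the subgraphs have VC dimension at most $V\ge1$, the expected squared error is $O(V\log n/n)$ (Györfi et al., 2002, Theorems 11.4 and 11.5). Summing over the $p+1$ classes completes the proof. ∎
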